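\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Surrogate Gradients Provably Train Deep Sign Networks\\ When the Surrogate Is Positive Definite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with binary activations are trained by backpropagating a surrogate in place of the derivative of the sign function. Such a network is piecewise constant in its hidden weights and the update is not a gradient, so global convergence has been proved only for shallow networks on structured data. We prove that wide sign networks of any fixed depth follow linear kernel dynamics, with an explicit error bound. For inputs on a sphere, this confirms a conjecture of Eilers, Memmesheimer, and Goedeke. We then determine which surrogates work. An integrable surrogate trains wide networks to a global optimum on all data sets, at all depths and initialization scales, if and only if its cosine transform is nonnegative. The sigmoid, arctangent, and triangular surrogates qualify. The clipped straight-through estimator does not, and at every depth it diverges on some data set.
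\end{abstract}

\section{Introduction}

Networks whose neurons output $\pm1$ are cheap to evaluate and are the simplest model of spiking computation. Since the sign function has derivative zero almost everywhere, they are trained by running backpropagation with a fixed function $g$ in place of that derivative. This method is known as the straight-through estimator \citep{bengio,hubara} or as surrogate gradient learning (SGL) \citep{neftci}. The function $g$ is chosen by experiment. This paper asks for which $g$ the method reaches a global optimum of the training loss.

The existing guarantees concern one hidden layer and special data. \citet{yin} prove convergence to a critical point of the population loss for Gaussian inputs, and \citet{long} treat a structured classification problem. \citet{jeong} recover a planted network from Gaussian samples. \citet{ying} studies constant $g$ with zero initialization, where the network reduces to a perceptron. The closest work on deep networks is that of \citet{eilers}. They define a surrogate gradient neural tangent kernel and prove that it governs training under two conditions: the activation is smooth, and the symmetrized kernel is positive definite. For the sign activation they compute the limiting kernel and conjecture, on numerical evidence, that the trained network converges in distribution to the associated Gaussian process (see their Section 2.4). Two questions remain. Does a sign network follow this kernel, and when is the kernel positive definite?

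Three difficulties stand in the way. (i) The surrogate gradient is in general not the gradient of any function \citep{gygax}, so no objective is forced to decrease. (ii) The network is discontinuous in its weights, so the Taylor expansion behind tangent kernel theory is unavailable. (iii) Depth amplifies perturbations. At width $m$, learning shifts a preactivation by about $m^{-1/2}$. The sign flips in the layers below perturb a preactivation in layer $\ell$ by about $m^{-2^{-\ell}}$, which is far larger.

\vskip4pt
\noindent{\bf Contribution:} We answer both questions. First, a sign network with $L$ hidden layers follows the kernel dynamics up to an error of order $m^{-2^{-(L+1)}}$, ignoring logarithms (Theorem \ref{thm:lin}). All layers are trained, the forward pass is not smoothed, and $g$ may have jumps. The conjectured Gaussian process limit follows for inputs on a sphere, with constant or slowly vanishing stepsize (Corollary \ref{cor:gp}). Second, if $g$ is a positive definite function, SGL converges linearly to a global optimum for arbitrary labels, up to an error that vanishes with the width (Theorem \ref{thm:det}). With a small amount of label noise, polynomial width suffices (Theorem \ref{thm:noisy}). Third, positive definiteness is necessary (Theorem \ref{thm:nec}), and the clipped estimator of \citet{hubara} fails for every depth, window, and gain (Theorem \ref{thm:clip}).

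Our strategy comes from the analysis of neural temporal-difference learning by \citet{cai}. They also face an update that is not a gradient. They show that overparametrization linearizes the network implicitly, by counting the neurons whose preactivations change sign, and then show that the linearized update is one-point monotone. In their setting the neurons that change sign form the error term. In ours they carry all of the learning in the hidden layers, so we must compute their total effect to first order. Monotonicity then becomes a condition on the cosine transform of $g$.

\vskip4pt
\noindent{\bf More Related Work:} Linearization of wide networks goes back to \citet{jacot}, \citet{du}, and \citet{allen}, who consider continuous activations. \citet{blumenfeld} discuss kernel dynamics for quantized networks after averaging over stochastic rounding. \citet{udupi} give guarantees for threshold and spiking networks through convex programs with fixed hidden features, rather than through SGL.

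We use several known tools. Gaussian conditioning is due to \citet{bolthausen} and \citet{bayati}, and \citet{reeves} gives a nonasymptotic treatment. That a sum of signs is asymptotically linear under shifts of order $m^{-1/2}$ is classical in rank statistics \citep{jureckova}. Bounding kernel eigenvalues through entrywise powers is standard; see, e.g., \citet{oymak}. The new part of our analysis carries the linearity through several discontinuous layers whose weights are reused in both directions.

\section{Background}

Section \ref{sec:net} defines the network, and Section \ref{sec:opt} defines the training problem.

\subsection{Sign Networks}\label{sec:net}
Fix a depth $L\ge1$ and a number $\omega\in(0,1]$. For a unit vector $x\in\RR^d$, set $v^0=x$ and, for $\ell\in[L]$,
\begin{equation}\label{eq:net}
h^\ell=W^\ell v^{\ell-1}\in\RR^m,\qquad
v^\ell=\Bigl(\frac{\omega}{\sqrt m}\sgn(h^\ell),\ \sqrt{1-\omega^2}\Bigr)\in\RR^{m+1},\qquad
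f(x;W)=W^{L+1}v^L\in\RR.
\end{equation}
Here $\sgn(0)=1$, so every $v^\ell$ is a unit vector. Its last coordinate supplies a bias, which is absent when $\omega=1$. All weights are initialized as independent $N(0,1)$ variables.

This is the tangent kernel parametrization with unit total variance. Weight and bias scales $\sigma_w,\sigma_b$ correspond to $\sigma^2=\sigma_w^2+\sigma_b^2$ and $\omega=\sigma_w/\sigma$, with the first bias absorbed into $x$. Since the sign is scale invariant, the initialization scale $\sigma$ only rescales the labels and the stepsize and replaces the surrogate $g$ by
\begin{equation}\label{eq:scale}
g_\sigma(s)=\sigma g(\sigma s).
\end{equation}

\subsection{Optimization Formulation}\label{sec:opt}
We are given unit vectors $x_1,\dots,x_n$. The first $n_0$ are training inputs, with labels $y\in\RR^{n_0}$, and the others are test inputs. The goal is
\[
\min_W\ \frac12\sum_{i=1}^{n_0}\bigl(f(x_i;W)-y_i\bigr)^2.
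\]
The subscript $\tr$ restricts a vector or a matrix to the training indices. Norms without a subscript are Euclidean or operator norms, and $Z,Z'$ denote independent $N(0,1)$ variables.

\section{Surrogate Gradient Learning}

Backpropagation with the surrogate $g:\RR\to\RR$ starts from $b^{L+1}=1$ and computes
\begin{equation}\label{eq:back}
u^\ell=(W^{\ell+1})^\top b^{\ell+1},\qquad b^\ell=\frac{\omega}{\sqrt m}\,g(h^\ell)\odot u^\ell,\qquad \ell=L,\dots,1.
\end{equation}
The entrywise product $\odot$ ignores the bias coordinate of $u^\ell$. The matrix $b^\ell(v^{\ell-1})^\top$ then stands in for the gradient of $f$ with respect to $W^\ell$. Algorithm \ref{alg} allows label noise of size $\nu\in[0,1]$, and $\nu=0$ is the usual method.

\begin{algorithm}[h]
\caption{Surrogate Gradient Learning}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $W^\ell(0)=A^\ell$ with independent $N(0,1)$ entries, $\ell\in[L+1]$
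\FOR{$t=0$ to $T-1$}
\STATE Compute \eqref{eq:net} and \eqref{eq:back} at $W(t)$ for each input, and let $f_t=(f(x_i;W(t)))_{i\in[n]}$
\STATE Error signal: $e_{t,\tr}\leftarrow-\eta(f_{t,\tr}-y+\nu\chi_t)$ with fresh $\chi_t\sim N(0,I_{n_0})$, and $e_{t,i}\leftarrow0$ for $i>n_0$
\STATE Update: $W^\ell(t+1)\leftarrow W^\ell(t)+\sum_i e_{t,i}\,b^\ell(x_i)\,v^{\ell-1}(x_i)^\top$, $\ell\in[L+1]$
\ENDFOR
\STATE \textbf{Output:} $f(\cdot\,;W(T))$
\end{algorithmic}
\end{algorithm}

To see why a piecewise constant network can behave linearly, take $L=1$. An update on an input $x'$ moves $h_j(x)$ by $m^{-1/2}$ times a multiple of $g(h_j(x'))u_j$. About $\sqrt m$ neurons change sign, and each changes the output by about $m^{-1/2}$. The direction of a flip is correlated with $u_j$, so these changes add up. The flipping neurons have $h_j(x)\approx0$, and hence their total effect is proportional to $\EE[g(h_j(x'))\,|\,h_j(x)=0]$. This quantity is not an inner product of features, so it need not define a positive semidefinite kernel.

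\section{Main Results}\label{sec:main}

Section \ref{sec:kernel} introduces the linearized dynamics and shows when they are monotone. Section \ref{sec:conv} shows that the network follows them. We assume the following throughout.

\begin{assumption}[Regularity of Surrogate]\label{as:g}
The function $g$ is bounded and $g(0)>0$. There is a finite set $J\subset\RR\setminus\{0\}$ such that $g$ is Lipschitz on each connected component of $\RR\setminus J$.
\end{assumption}

\begin{assumption}[Separation of Inputs]\label{as:x}
There is $\Delta\in(0,1]$ such that $|x_i\cdot x_k|\le1-\Delta$ for $i\ne k$, and such that every $i$ has a training index $k(i)$ with $|x_i\cdot x_{k(i)}|\ge\Delta$.
\end{assumption}

For a training input we take $k(i)=i$. Thus some $\Delta$ exists whenever no two inputs are parallel and no test input is orthogonal to the whole training set.

\subsection{Properties of Surrogate Kernel}\label{sec:kernel}
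For $\rho\in[-1,1]$, let
\[
F(\rho)=1-\omega^2+\frac{2\omega^2}{\pi}\arcsin\rho,\qquad
\kappa(\rho)=\omega^2\sqrt{2/\pi}\cdot\EE\bigl[g\bigl(\sqrt{1-\rho^2}\,Z\bigr)\bigr].
\]
Starting from $\Sigma^1(\rho)=\Theta^1(\rho)=\rho$, define
\begin{equation}\label{eq:kernel}
\Sigma^{\ell+1}=F(\Sigma^\ell),\qquad \Theta^{\ell+1}=\Sigma^{\ell+1}+\kappa(\Sigma^\ell)\,\Theta^\ell,\qquad \Theta=\Theta^{L+1}.
\end{equation}
This is the kernel of \citet{eilers} for the sign activation. Let $\bS=(\Sigma^{L+1}(x_i\cdot x_k))_{i,k}$ and $\bT=(\Theta(x_i\cdot x_k))_{i,k}$.

\begin{definition}[Linearized Dynamics]
With the same $f_0$ and $\chi_t$ as in Algorithm \ref{alg}, let
\[
f^\circ_t=f_0+\bT\theta^\circ_t,\qquad \theta^\circ_t=\sum_{s<t}e^\circ_s,\qquad e^\circ_{t,\tr}=-\eta(f^\circ_{t,\tr}-y+\nu\chi_t),
\]
and $e^\circ_{t,i}=0$ for $i>n_0$. We also write $\theta_t=\sum_{s<t}e_s$ and $B=I-\eta\bT_\tr$.
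\end{definition}

The residual $r^\circ_t=f^\circ_{t,\tr}-y$ therefore satisfies
\begin{equation}\label{eq:res}
r^\circ_{t+1}=Br^\circ_t-\eta\nu\bT_\tr\chi_t.
\end{equation}

\begin{definition}[Positive Definite Surrogate]
We call $g$ positive definite if there is a finite nonnegative measure $\mathsf M$ such that $(g(s)+g(-s))/2=\int\cos(\lambda s)\,\mathsf M(d\lambda)$ for almost every $s$.
\end{definition}

Examples are the constants, $\cosh^{-2}s$, $(1+s^2)^{-1}$, and $e^{-s^2}$. By P\'olya's criterion, $(1-|s|)_+$ and $(1+|s|)^{-2}$ are examples too. The property is preserved by the rescaling \eqref{eq:scale}.

\begin{lemma}[One-Point Monotonicity]\label{lem:pd}
Let $\lambda_0=c\,\omega^{L+1}\sqrt{\Delta/\log(2n)}$, where $c>0$ is a universal constant. Then $\bS\succeq\lambda_0I$. If $g$ is positive definite, then $\bT\succeq\bS$. In that case the residual $r(\theta)=f_{0,\tr}+\bT_\tr\theta-y$ has a unique zero $\theta^*$, and $r(\theta)\cdot(\theta-\theta^*)\ge\lambda_0\|\theta-\theta^*\|^2$.
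\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:pd}.
\end{proof}

\subsection{Global Convergence}\label{sec:conv}
The central result does not require positive definiteness.

\begin{theorem}[Implicit Local Linearization]\label{thm:lin}
There is a constant $C=C(L,\omega,g)$ with the following property. Let $0<\eta\le1/(2\|\bT_\tr\|)$ and $\delta\in(0,1)$, and let $\Lambda\ge2$ be an upper bound on each of
\begin{equation}\label{eq:Lambda}
n,\quad T,\quad 1/\Delta,\quad 1/\delta,\quad 1/\eta,\quad \|y\|_\infty,\quad \log m,\quad \|B\|^T,\quad \min\{1/\nu,\|B^{-1}\|^T\}.
\end{equation}
If $m\ge\Lambda^C$, then with probability at least $1-\delta$,
\[
\max_{t\le T}\|f_t-f^\circ_t\|_\infty\le\Lambda^C\,m^{-2^{-(L+1)}}.
\]
\end{theorem}
\begin{proof}
Section \ref{sec:sketch} reduces the theorem to lemmas that are proved in Appendices \ref{app:sketch} and \ref{app:aux}.
\end{proof}

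The last two entries of \eqref{eq:Lambda} are at most $\exp(2\eta T\|\bT_\tr\|)$. This gives the conjectured limit, including for stepsizes that tend to zero.

\begin{corollary}[Gaussian Process Limit]\label{cor:gp}
Fix the data, let $\nu=0$, and suppose that $\bT_\tr\succ0$, as is the case for positive definite $g$. Let $m\to\infty$ with $\eta\le1/(2\|\bT_\tr\|)$, $1/\eta=m^{o(1)}$, $\eta T\to\infty$, and $\eta T=o(\log m)$. Then $f_T$ converges in distribution to
\[
\mathcal G+\bT_{\cdot,\tr}\bT_\tr^{-1}(y-\mathcal G_\tr),\qquad \mathcal G\sim N(0,\bS),
\]
where $\bT_{\cdot,\tr}$ consists of the training columns of $\bT$.
\end{corollary}

\vskip4pt
\noindent{\bf Noiseless Update:} Combining linearization with monotonicity gives a linear rate.

\begin{theorem}[Convergence of Noiseless Update]\label{thm:det}
Let $g$ be positive definite and $\nu=0$. Under the conditions of Theorem \ref{thm:lin}, with probability at least $1-\delta$, every $t\le T$ satisfies
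\[
\|f_{t,\tr}-y\|\le(1-\eta\lambda_0)^t\,\|f_{0,\tr}-y\|+\sqrt n\,\Lambda^C m^{-2^{-(L+1)}}.
\]
\end{theorem}

For a fixed data set, accuracy $\varepsilon$ thus takes $O(\log(1/\varepsilon))$ steps and a width polynomial in $1/\varepsilon$. The degree of this polynomial depends on the condition number of $\bT_\tr$.

\vskip4pt
\noindent{\bf Noisy Update:} A small amount of label noise removes that dependence.

\begin{theorem}[Convergence of Noisy Update]\label{thm:noisy}
Let $g$ be positive definite, $n_0=n$, $\|y\|_\infty\le1$, and $\varepsilon,\delta\in(0,1)$. Set
\[
\eta=\frac1{2n\Theta(1)},\qquad \nu=\frac{\varepsilon\sqrt\delta}{5},\qquad T=\Bigl\lceil\frac{\log(1/\nu)}{\eta\lambda_0}\Bigr\rceil.
\]
There is $C'=C'(L,\omega,g)$ such that, if $m\ge(2n/(\Delta\varepsilon\delta))^{C'}$, then $\|f_T-y\|/\sqrt n\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
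Corollary \ref{cor:gp} and Theorems \ref{thm:det} and \ref{thm:noisy} are proved in Appendix \ref{app:conv}.
\end{proof}

\section{Proof Sketch}\label{sec:sketch}

We write $a\lesssim a'$ if $a\le\Lambda^Ca'$ for some $C=C(L,\omega,g)$, and $\tO(a)$ for a quantity of norm $\lesssim a$. Replacing $\Lambda$ by a power of itself, we may assume that it exceeds any constant depending on $(L,\omega,g)$. We always take $m$ larger than a suitable power of $\Lambda$. The relevant scales are
\[
\mu_\ell=m^{-2^{-\ell}},\qquad\text{so that}\quad \mu_1=m^{-1/2},\quad \mu_{\ell+1}=\sqrt{\mu_\ell}.
\]

\subsection{Implicit Local Linearization without Derivatives}
We index the $N=n(T+1)$ evaluations of the network by $q=(t,i)$, ordered lexicographically, and write $t(q)=t$, $i(q)=i$, and $q_0=(0,i)$. A subscript $q$ means evaluation at $W(t)$ and $x_i$, and $p\prec q$ means $t(p)<t(q)$. Let $\rho^\ell_{qp}=v^{\ell-1}_q\cdot v^{\ell-1}_p$ and $w^\ell_q=v^\ell_q-v^\ell_{q_0}$. With $h^{L+1}=f$, unrolling the update gives
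\begin{equation}\label{eq:unroll}
h^\ell_q=A^\ell v^{\ell-1}_q+\sum_{p\prec q}e_p\rho^\ell_{qp}b^\ell_p,\qquad
u^\ell_q=(A^{\ell+1})^\top b^{\ell+1}_q+\sum_{p\prec q}e_p(b^{\ell+1}_p\cdot b^{\ell+1}_q)\,v^\ell_p.
\end{equation}
Let $(\hat v^\ell_q)_q$ and $(\hat b^\ell_q)_q$ be the Gram--Schmidt orthonormalizations of $(v^\ell_q)_q$ and $(b^\ell_q)_q$, where a vector in the span of its predecessors gives zero. Define $\alpha^\ell_q,\beta^\ell_q\in\RR^N$ by
\[
\alpha^\ell_{qp}=v^{\ell-1}_q\cdot\hat v^{\ell-1}_p,\qquad \beta^\ell_{qp}=b^{\ell+1}_q\cdot\hat b^{\ell+1}_p.
\]
Then $\alpha^\ell_q\cdot\alpha^\ell_p=\rho^\ell_{qp}$ and $\beta^\ell_q\cdot\beta^\ell_p=b^{\ell+1}_q\cdot b^{\ell+1}_p$. Let $P^\ell_q$ be the orthogonal projection onto the span of $\{v^\ell_p:t(p)\le t(q)\}$. For $\ell\ge2$ let $Q^\ell_q$ be the projection onto the span of $\{b^\ell_p:p\prec q\}$, and let $Q^1_q=0$.

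\begin{lemma}[Gaussian Representation]\label{lem:gauss}
On an enlarged probability space there are independent standard Gaussian vectors $\xi^\ell_q\in\RR^m$ and $\zeta^\ell_q\in\RR^{m+1}$, $\ell\in[L]$, with the following property. Let $H^\ell_q=\sum_p\alpha^\ell_{qp}\xi^\ell_p$ and $U^\ell_q=\sum_p\beta^\ell_{qp}\zeta^\ell_p$. Then $A^1v^0_q=H^1_q$, $(A^{L+1})^\top=U^L_q$, and for $\ell\in[L-1]$,
\begin{align}
A^{\ell+1}v^\ell_q&=H^{\ell+1}_q+\sum_{p\prec q}\bigl((\zeta^\ell_p-P^\ell_p\zeta^\ell_p)\cdot w^\ell_q\bigr)\hat b^{\ell+1}_p-\sum_{p\le q}(\hat v^\ell_p\cdot w^\ell_q)\,Q^{\ell+1}_p\xi^{\ell+1}_p,\label{eq:fwd}\\
(A^{\ell+1})^\top b^{\ell+1}_q&=U^\ell_q+\sum_{t(p)\le t(q)}\bigl((\xi^{\ell+1}_p-Q^{\ell+1}_p\xi^{\ell+1}_p)\cdot b^{\ell+1}_q\bigr)\hat v^\ell_p-\sum_{p\le q}\beta^\ell_{qp}P^\ell_p\zeta^\ell_p.\label{eq:bwd}
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:gauss}.
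\end{proof}

We now define the linearized preactivations. Round the coordinates of $\alpha^\ell_p$ toward zero to multiples of $1/m$, call the result $\bar\alpha^\ell_p$, and let $\bar H^\ell_p=\sum_{p'}\bar\alpha^\ell_{pp'}\xi^\ell_{p'}$. The rounding only serves a union bound. Set $K^1_{qp}=\rho^1_{qp}$, $K^{\ell+1}_{qp}=\rho^{\ell+1}_{qp}+\kappa(\rho^\ell_{qp})K^\ell_{qp}$, and
\begin{equation}\label{eq:tilde}
\tilde b^\ell_p=\frac{\omega}{\sqrt m}\,g(\bar H^\ell_p)\odot U^\ell_p,\qquad
\tilde h^\ell_q=H^\ell_q+\sum_{p\prec q}e_pK^\ell_{qp}\,\tilde b^\ell_p.
\end{equation}
Neuron $j$ of layer $\ell$ has a standard Gaussian \emph{row} $(\xi,\zeta)=((\xi^\ell_{p,j})_p,(\zeta^\ell_{p,j})_p)\in\RR^{2N}$. Each coordinate of $\tilde h^\ell_q$ is the same function of the corresponding row. The next lemma linearizes the sign of such a function.

\begin{lemma}[Local Linearization of a Neuron]\label{lem:neuron}
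Let $(\xi,\zeta)\sim N(0,I_{2N})$. Fix vectors in $\RR^N$ with $\|\alpha\|=1$, $\|a_p\|\le1$, and $\|\gamma_p\|\lesssim1$ for $p\in[N]$. Let $a_p^\perp=a_p-(a_p\cdot\alpha)\alpha$ and
\[
\tilde h=\alpha\cdot\xi+\frac1{\sqrt m}\sum_pg(a_p\cdot\xi)\,\gamma_p\cdot\zeta,\qquad \varphi=\sum_pg(a_p^\perp\cdot\xi)\,\gamma_p.
\]
\begin{itemize}
\item[(i)] $\PP(\sgn\tilde h\ne\sgn(\alpha\cdot\xi))\lesssim m^{-1/2}$, and $\PP(|\tilde h|\le s)\lesssim s+1/m$ for $s\le m^{-1/2}$.
\item[(ii)] $\sqrt m\,\EE[\zeta\sgn\tilde h]=\sqrt{2/\pi}\,\EE[\varphi]+\tO(m^{-1/2})$.
\item[(iii)] If $\tilde h',\varphi'$ are defined from other vectors $\gamma'_p$ with $\|\gamma_p'\|\lesssim1$, then $\sqrt m\,\PP(\sgn\tilde h\ne\sgn\tilde h')=\pi^{-1}\EE\|\varphi-\varphi'\|+\tO(m^{-1/2})$.
\end{itemize}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:neuron}.
\end{proof}

\subsection{Propagation through Layers}
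It remains to compare $h^\ell_q$ with $\tilde h^\ell_q$. Let $J_1=\{0\}$, and $J_\ell=J\cup\{0\}$ for $\ell\ge2$. Let $X^\ell_q$ be the number of neurons $j$ for which the closed interval between $h^\ell_{q,j}$ and $\tilde h^\ell_{q,j}$ meets $J_\ell$. We call $q$ \emph{regular in layer $\ell$} if
\[
X^\ell_q\le\sqrt m\,\mu_{\ell+2}\qquad\text{and, when }\ell\ge2,\qquad\|h^\ell_q-\tilde h^\ell_q\|\le1.
\]

\begin{lemma}[Propagation Lemma]\label{lem:prop}
There is an event of probability at least $1-\delta$ on which the following holds for every $t\in[T]$. Suppose that $\|f_s-f^\circ_s\|_\infty\le\mu_{L+2}$ for all $s<t$, and that every $p$ with $t(p)<t$ is regular in every layer. Then every $q$ with $t(q)=t$ satisfies
\begin{equation}\label{eq:improved}
X^\ell_q\lesssim\sqrt m\,\mu_{\ell+1}\quad(1\le\ell\le L),\qquad \|h^\ell_q-\tilde h^\ell_q\|\lesssim\mu_\ell\quad(2\le\ell\le L),
\end{equation}
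and
\begin{equation}\label{eq:out}
f_t=f_0+\bT\theta_t+\tO(\mu_{L+1}).
\end{equation}
The hidden powers of $\Lambda$ do not depend on $t$.
\end{lemma}
\begin{proof}
A small Euclidean error can still flip many signs if it concentrates on neurons near the threshold. We rule this out using the perturbations described in difficulty (iii). Each new evaluation in layer $\ell\ge2$ contains a Gaussian component of size $\mu_\ell$ that is independent of the past, whereas the error is dominated by a vector that is determined by the past. The full proof is in Appendix \ref{app:prop}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
We use induction on $t$. At time zero, $h^\ell_q=\tilde h^\ell_q=H^\ell_q$, $X^\ell_q=0$ almost surely, and $f_0=f^\circ_0$. Suppose that the hypotheses of Lemma \ref{lem:prop} hold at $t$. Then \eqref{eq:improved} makes every evaluation at time $t$ regular, and \eqref{eq:out} holds at all times $s\le t$. On the training coordinates it gives
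\[
\theta_{s+1}-\theta^\circ_{s+1}=B(\theta_s-\theta^\circ_s)+\tO(\mu_{L+1}).
\]
Since $\|B\|^s\le\Lambda$ for $s\le T$, we get $\|\theta_t-\theta^\circ_t\|\lesssim\mu_{L+1}$. By \eqref{eq:out}, $\|f_t-f^\circ_t\|_\infty\lesssim\mu_{L+1}$. This is the claimed bound. It is at most $\mu_{L+2}$, which closes the induction.
\end{proof}

\section{Extension to Indefinite Surrogates}\label{sec:neg}

Theorem \ref{thm:lin} also identifies when SGL fails. In this section $\omega=1$, $\nu=0$, and $n_0=n$.

\subsection{Necessity of Positive Definiteness}
We say that SGL \emph{diverges} on a set of inputs if, for all labels $y$, all $0<\eta\le1/(2\|\bT\|)$, and all $M>0$,
\[
\lim_{t\to\infty}\ \liminf_{m\to\infty}\ \PP\bigl(\|f_t-y\|\ge M\bigr)=1.
\]
That is, the loss of a wide network exceeds any given level after a number of steps that does not depend on the width. For integrable $g$, let $\hat g(\lambda)=\int g(s)\cos(\lambda s)\,ds$ be its cosine transform.

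\begin{theorem}[Characterization of Surrogates]\label{thm:nec}
Let $g$ be integrable. If $\hat g\ge0$, then every $g_\sigma$ is positive definite, so Theorems \ref{thm:det} and \ref{thm:noisy} apply at all depths and scales. Otherwise there are a scale $\sigma>0$ and a set of inputs satisfying Assumption \ref{as:x} on which SGL with $g_\sigma$ and $L=1$ diverges.
\end{theorem}

\subsection{Implication for the Clipped Estimator}
For the rectangular surrogate, no choice of scale or depth helps.

\begin{theorem}[Divergence of Clipped Estimator]\label{thm:clip}
Let $g(s)=\gamma\,\mathbf 1\{|s|\le c\}$ with $\gamma,c>0$. For every $L\ge1$, there is a set of inputs satisfying Assumption \ref{as:x} on which SGL diverges.
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix \ref{app:neg}.
\end{proof}

On these inputs, training only the output layer would converge, because $\bS\succ0$. The divergence is caused by the updates of the hidden layers. The theorem is a worst-case statement and says nothing about typical data.

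\section{Conclusions}
Wide sign networks trained by surrogate gradients follow linear kernel dynamics, and the cosine transform of the surrogate decides whether they converge on all data at all scales. Our results concern fixed depth, real weights, inputs of equal norm, discrete time, and horizons of at most a small power of the width. They exclude surrogates with a jump at the origin. We have not determined whether the noiseless update admits a width bound polynomial in the condition number.

\appendix

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:pd}}\label{app:pd}
The function $F$ has nonnegative Taylor coefficients and $F(1)=1$. By the Schur product theorem, each $(\Sigma^\ell(x_i\cdot x_k))_{i,k}$ is a correlation matrix. Since $|F(\rho)|\le1-\omega^2+\omega^2|\rho|$, its off-diagonal entries are at most $1-\omega^{2(\ell-1)}\Delta$ in absolute value. Lemma \ref{lem:arcsin}, applied to the matrix with $\ell=L$, gives $\bS\succeq\lambda_0I$.

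If $g$ is positive definite, then
\[
\kappa(\rho)=\omega^2\sqrt{2/\pi}\int e^{-\lambda^2/2}e^{\rho^2\lambda^2/2}\,\mathsf M(d\lambda)
\]
for $|\rho|<1$, and also for $\rho=\pm1$ by continuity. Thus $\kappa$ has nonnegative Taylor coefficients. By \eqref{eq:kernel} and induction, so does $\Theta-\Sigma^{L+1}$. The Schur product theorem gives $\bT\succeq\bS$. The last claim follows from $r(\theta)=\bT_\tr(\theta-\theta^*)$. \qed

\subsection{Proofs of Corollary \ref{cor:gp} and Theorems \ref{thm:det} and \ref{thm:noisy}}\label{app:conv}
For Corollary \ref{cor:gp}, take $\delta=1/\log m$. Then we may choose $\Lambda=m^{o(1)}$, so $f_T-f^\circ_T\to0$ in probability. By \eqref{eq:res}, $\theta^\circ_{T,\tr}=\bT_\tr^{-1}(I-B^T)(y-f_{0,\tr})$, where the $T$-th power $B^T$ tends to zero. Finally, $f_0$ converges in distribution to $N(0,\bS)$ by \eqref{eq:init} below.

Theorem \ref{thm:det} follows from Theorem \ref{thm:lin}, \eqref{eq:res}, and the bound $0\preceq B\preceq(1-\eta\lambda_0)I$ given by Lemma \ref{lem:pd}.

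For Theorem \ref{thm:noisy}, the matrix $\bT$ is positive definite with diagonal $\Theta(1)$, so $\eta\|\bT\|\le1/2$. The noise accumulated in \eqref{eq:res} has covariance at most $\eta^2\nu^2\bT^2(I-B^2)^{-1}\preceq\nu^2I$. Also, $\EE\|r^\circ_0\|^2\le2n$ and $\|B\|^T\le\nu$. Hence $\EE\|r^\circ_T\|^2\le3n\nu^2$, and Markov's inequality gives $\|r^\circ_T\|/\sqrt n\le\varepsilon/2$ with probability at least $1-\delta/2$. Now apply Theorem \ref{thm:lin} with $\delta/2$. Every entry of \eqref{eq:Lambda} other than $\log m$ is at most a fixed power of $2n/(\Delta\varepsilon\delta)$. For large $C'$, the width condition therefore holds and the linearization error is at most $\varepsilon/2$. \qed

\section{Proofs for Section \ref{sec:sketch}}\label{app:sketch}

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
Reveal $A^{L+1}$ and all $\chi_t$ first. Let the first vector $\zeta^L_q$ be $(A^{L+1})^\top$, and let the others be auxiliary Gaussian vectors. Since $b^{L+1}_q=1$, we have $U^L_q=(A^{L+1})^\top$.

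By \eqref{eq:unroll}, the algorithm uses $A^1,\dots,A^L$ only through matrix-vector products. At each time we perform all forward products, layer by layer, and then all backward products. Each multiplied vector is determined by the \emph{history}, meaning everything revealed so far. The matrix $A^1$ has no backward products.

Fix one matrix $A$. At any moment, let $P$ and $Q$ project onto the spans of the vectors already multiplied by $A$ and by $A^\top$. Then $AP$ and $QA$ are known. We maintain the following invariant: given the history, the residuals $(I-Q)A(I-P)$ of the different matrices are independent, and each has the law of $(I-Q)\tilde A(I-P)$ for a fresh standard Gaussian matrix $\tilde A$.

A forward product with $\hat v_q\ne0$ reveals exactly $(I-Q)A\hat v_q$. This vector is conditionally $N(0,I-Q)$ and independent of the new residual, so the invariant persists. Set $\xi_q=(I-Q)A\hat v_q+Q\xi'_q$ with an auxiliary standard Gaussian vector $\xi'_q$, and add $\xi_q$ to the history. If $\hat v_q=0$, set $\xi_q=\xi'_q$. For a backward product, similarly set $\zeta_q=(I-P)A^\top\hat b_q+P\zeta'_q$, or $\zeta_q=\zeta_q'$ if $\hat b_q=0$. Each new vector is standard Gaussian given the history. Hence all of them are independent.

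A forward product subtracts $(I-Q_q)\xi_q\hat v_q^\top$ from the residual, and a backward product subtracts $\hat b_q\zeta_q^\top(I-P_q)$. Summing over the products made so far,
\begin{equation}\label{eq:tele}
A=\sum_p(I-Q_p)\xi_p\hat v_p^\top+\sum_p\hat b_p\zeta_p^\top(I-P_p)+(I-Q)A(I-P).
\end{equation}
Immediately after a product, the last term annihilates the multiplied vector. This gives $A^1v^0_q=H^1_q$ and \eqref{eq:bwd}. It also gives \eqref{eq:fwd} with $v_q$ in place of $w_q$. The two versions agree, because $(I-P_p)v_{q_0}=0$ for all $p$, while $Q_p=0$ if $t(p)=0$ and $\hat v_p\cdot v_{q_0}=0$ if $t(p)>0$. \qed

\subsection{Proof of Lemma \ref{lem:neuron}}\label{app:neuron}
Let $H=\alpha\cdot\xi$ and $h^\perp=H+m^{-1/2}\varphi\cdot\zeta$. The variable $H$ is independent of $\zeta$ and of all $a_p^\perp\cdot\xi$. In particular, $\PP(|h^\perp|\le s)\le s$.

Choose $s_0$ with $2m^{-1/2}\le s_0\lesssim m^{-1/2}$ such that $|\tilde h-H|$ and $|h^\perp-H|$ are at most $s_0/2$ whenever $\|\zeta\|_\infty\le\Lambda$. Call an outcome bad if $\|\zeta\|_\infty>\Lambda$, or if $|H|\le s_0$ and some $a_p^\perp\cdot\xi$ is within $s_0$ of $J$. By independence and Lemma \ref{lem:cont}, bad outcomes have probability $\lesssim1/m$.

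Consider an outcome that is not bad. If $|H|>s_0$, then $\tilde h$ and $h^\perp$ have the sign of $H$, and $|\tilde h|>m^{-1/2}$. If $|H|\le s_0$, then $|a_p\cdot\xi-a_p^\perp\cdot\xi|\le s_0$ and no point of $J$ lies between these two numbers, so $|\tilde h-h^\perp|\lesssim1/m$. This proves (i), and it shows that $\PP(\sgn\tilde h\ne\sgn h^\perp)\lesssim1/m$.

Since $\EE[\|\zeta\|\mathbf 1\{\|\zeta\|_\infty>\Lambda\}]\lesssim1/m$, we may replace $\tilde h$ by $h^\perp$ in (ii) and (iii). Let $\Phi$ be the standard normal distribution function. Integrating over $H$ turns the expectation in (ii) and the probability in (iii) into
\[
\EE\bigl[\zeta\bigl(2\Phi(\varphi\cdot\zeta/\sqrt m)-1\bigr)\bigr]\qquad\text{and}\qquad
\EE\bigl|\Phi(\varphi\cdot\zeta/\sqrt m)-\Phi(\varphi'\cdot\zeta/\sqrt m)\bigr|.
\]
Both claims follow from $|\Phi(s)-1/2-s/\sqrt{2\pi}|\le|s|^3$ and integration over $\zeta$. \qed

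\subsection{Proof of Lemma \ref{lem:prop}}\label{app:prop}
We work on the event of Lemma \ref{lem:good}, whose parts are (E1)--(E4). As there, $\mathsf P_m$ is the empirical law of the rows of a layer and $\mathsf P=N(0,I_{2N})$. When integrating against either law, we hold coefficients such as $\alpha,\beta,e$ fixed. The argument is deterministic. It uses earlier times only through the stated hypotheses, so its exponents do not depend on $t$.

\vskip4pt
\noindent{\bf Step 0: A priori bounds.}
By (E1) and \eqref{eq:res}, $\|e^\circ_s\|\lesssim1$. The hypothesis on $f_s$ then gives $\|e_s\|\lesssim1$ for $s<t$. We claim that $\|b^\ell_q\|\le(4\|g\|_\infty)^{L+1-\ell}$ for $t(q)\le t$. If this holds for $\ell+1$, then $\|W^{\ell+1}(s)-A^{\ell+1}\|\lesssim1$ for $s\le t$. Hence $\|W^{\ell+1}(s)\|\le4\sqrt m$, and \eqref{eq:back} gives the claim for $\ell$. The numbers $K^\ell_{qp}$ are bounded by a constant. Therefore, for $t(q)\le t$,
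\begin{equation}\label{eq:apriori}
\|U^\ell_q\|_\infty\lesssim1,\qquad \|\bar H^\ell_q-H^\ell_q\|_\infty\lesssim1/m,\qquad \|\tilde h^\ell_q-H^\ell_q\|_\infty\lesssim m^{-1/2}.
\end{equation}
Lemma \ref{lem:neuron} applies to $\tilde h^\ell_q$ with $\alpha=\alpha^\ell_q$, $a_p=\bar\alpha^\ell_p$, and $\gamma_p=\omega e_pK^\ell_{qp}\beta^\ell_p\mathbf 1\{p\prec q\}$. Also, by (E2),
\begin{equation}\label{eq:slab}
\#\{j:|H^\ell_{q,j}-\tau|\le s\}\lesssim ms+1\qquad\text{for all }\tau\in\RR,\ s\ge0.
\end{equation}

\vskip4pt
\noindent{\bf Step 1: Forward overlaps.}
Let $t(q),t(p)\le t$. If $q$ is regular in layer $\ell$, then by \eqref{eq:apriori} and \eqref{eq:slab}, $\sgn h^\ell_q$ and $\sgn H^\ell_q$ differ in $\lesssim\sqrt m$ coordinates. We have $\mathsf P(\sgn H^\ell_q\ne\sgn H^\ell_p)=\pi^{-1}\arccos\rho^\ell_{qp}$. So if $p$ is also regular in layer $\ell$, (E2) gives
\begin{equation}\label{eq:overlap}
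\rho^{\ell+1}_{qp}=F(\rho^\ell_{qp})+\tO(m^{-1/2}).
\end{equation}
If both are regular in layers $1,\dots,\ell$, iterating with Lemma \ref{lem:cont} yields
\begin{equation}\label{eq:limit}
\rho^{\ell+1}_{qp}=\Sigma^{\ell+1}(\rho^1_{qp})+\tO(\mu_\ell),\qquad
K^{\ell+1}_{qp}=\Theta^{\ell+1}(\rho^1_{qp})+\tO(\mu_\ell),\qquad
\|w^\ell_q\|\lesssim\mu_{\ell+1}.
\end{equation}
The third bound follows from the first with $p=q_0$, since $\|w^\ell_q\|^2=2-2\rho^{\ell+1}_{qq_0}$.

\vskip4pt
\noindent{\bf Step 2: Backward vectors.}
We show by downward induction on $\ell$ that, for $t(p)<t$,
\begin{equation}\label{eq:backerr}
\|u^\ell_p-U^\ell_p\|\lesssim1,\quad \|b^\ell_p\|_\infty\lesssim m^{-1/2}\quad(\ell\ge1),\qquad
\|b^\ell_p-\tilde b^\ell_p\|_1\lesssim1,\quad \|b^\ell_p-\tilde b^\ell_p\|\lesssim m^{-1/4}\quad(\ell\ge2).
\end{equation}
The first bound holds for $\ell=L$ by \eqref{eq:unroll}. In any layer it implies the second, by \eqref{eq:apriori}.

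Let $\ell\ge2$. Regularity, \eqref{eq:apriori}, and \eqref{eq:slab} show that $\|h^\ell_p-\bar H^\ell_p\|_1\lesssim\sqrt m$, and that the interval between $h^\ell_{p,j}$ and $\bar H^\ell_{p,j}$ meets $J$ for $\lesssim\sqrt m$ neurons. Hence $\|g(h^\ell_p)-g(\bar H^\ell_p)\|_1\lesssim\sqrt m$. The third bound now follows from
\begin{equation}\label{eq:bdiff}
b^\ell_p-\tilde b^\ell_p=\frac\omega{\sqrt m}\Bigl(g(h^\ell_p)\odot(u^\ell_p-U^\ell_p)+\bigl(g(h^\ell_p)-g(\bar H^\ell_p)\bigr)\odot U^\ell_p\Bigr),
\end{equation}
and the fourth follows from $\|\cdot\|^2\le\|\cdot\|_1\|\cdot\|_\infty$. The first moment bound in (E2) gives $|\xi^\ell_{p'}\cdot\tilde b^\ell_p|\lesssim1$ for every $p'$, because the corresponding Gaussian mean is zero. By (E1) and the third bound, $|\xi^\ell_{p'}\cdot b^\ell_p|\lesssim1$. Then \eqref{eq:unroll}, \eqref{eq:bwd}, and (E1) give the first bound in layer $\ell-1$. This proves \eqref{eq:backerr}.

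For $\ell\ge2$ and $t(p),t(p')<t$, the second moment bound in (E2), Lemma \ref{lem:cont}, and \eqref{eq:backerr} give $b^\ell_p\cdot b^\ell_{p'}=G(\rho^\ell_{pp'})\,b^{\ell+1}_p\cdot b^{\ell+1}_{p'}+\tO(m^{-1/4})$. Here $G$ and $\Gamma$ are defined in \eqref{eq:G}. Using \eqref{eq:limit}, we obtain
\begin{equation}\label{eq:Gamma}
\beta^1_p\cdot\beta^1_{p'}=\Gamma(\rho^1_{pp'})+\tO(\mu_L).
\end{equation}

\vskip4pt
\noindent{\bf Step 3: Nondegeneracy.}
Let $s\le t$, and suppose that all $q$ with $t(q)\le s$ are regular in layers $1,\dots,\ell$. We claim that
\begin{equation}\label{eq:nondeg}
\lmin\bigl((\rho^{\ell+1}_{qp})_{t(q),t(p)\le s}\bigr)\gtrsim\mu_\ell.
\end{equation}
It suffices to treat $\ell=1$. Indeed, the off-diagonal entries of a correlation matrix are at most $1-\lmin$ in absolute value. So for $\ell\ge2$, the claim for $\ell-1$, Lemma \ref{lem:arcsin}, and \eqref{eq:overlap} give the lower bound $\Lambda^{-C}\mu_\ell-\tO(m^{-1/2})\gtrsim\mu_\ell$.

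Let $\ell=1$ and drop the layer index. Here $H_q=H_{q_0}$. For $q=(r,i)$ write
\[
\frac{\sgn\tilde h_q}{\sqrt m}=z^{(i)}+m^{-1/4}z_q,\qquad z^{(i)}=\frac{\sgn H_{q_0}}{\sqrt m},\qquad z_q=m^{-1/4}(\sgn\tilde h_q-\sgn H_{q_0}),
\]
so that $z_{q_0}=0$. We first show that the Gram matrix of the vectors $z^{(i)}$ and $z_q$, $1\le t(q)\le s$, has smallest eigenvalue $\gtrsim1$.

The block formed by the $z^{(i)}$ has smallest eigenvalue $\gtrsim1$, by (E2) and Lemma \ref{lem:arcsin}. The vector $z_q$ has entries of size at most $2m^{-1/4}$ and is supported on a slab $|H_{q_0}|\lesssim m^{-1/2}$, which contains $\lesssim\sqrt m$ neurons. Thus $|z_q\cdot z^{(k)}|\lesssim m^{-1/4}$. By Assumption \ref{as:x}, the slabs of two different inputs intersect in a set of $\mathsf P$-measure $\lesssim1/m$, and hence in $\lesssim1$ neurons. Thus $|z_q\cdot z_p|\lesssim m^{-1/2}$ when $i(q)\ne i(p)$.

It remains to treat the block of a single input $i$. By Lemma \ref{lem:neuron}(iii), (E2), and Lemma \ref{lem:cont}, for $0\le r<r'\le s$,
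\begin{equation}\label{eq:dist}
\|z_{(r',i)}-z_{(r,i)}\|^2=\frac4\pi\,\EE_Y\|\varphi_{r'}-\varphi_r\|+\tO(m^{-1/4}),\qquad
\varphi_r=\omega\sum_{t(p)<r}e_p\,(x_i\cdot x_{i(p)})\,g(Y\cdot x_{i(p)})\,\beta^1_p,
\end{equation}
where $Y\sim N(0,I-x_ix_i^\top)$. Here we removed the rounding of $\alpha_p$ and used that $(\alpha_p^\perp\cdot\xi)_p$ has the law of $(Y\cdot x_{i(p)})_p$. By \eqref{eq:Gamma} and the hypothesis on the outputs before time $t$,
\[
(\varphi_{r'}-\varphi_r)\cdot\beta^1_{(0,k(i))}=\omega\,\Psi_i(Y)\cdot(\theta^\circ_{r'}-\theta^\circ_r)_\tr+\tO(\mu_{L+2}),
\]
with $\Psi_i$ as in \eqref{eq:Psi}. So by (E4), with probability at least $c_0/2$ over $Y$, the points $\varphi_0,\dots,\varphi_s$ have pairwise distances $\gtrsim1$. Given $a_1,\dots,a_s\in\RR$, let $a_0=-\sum_{r\ge1}a_r$. Then \eqref{eq:dist} and Lemma \ref{lem:levy} give
\[
\Bigl\|\sum_{r\ge1}a_rz_{(r,i)}\Bigr\|^2=-\frac12\sum_{r,r'\ge0}a_ra_{r'}\|z_{(r,i)}-z_{(r',i)}\|^2\gtrsim\|a\|^2.
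\]
All diagonal blocks thus have smallest eigenvalue $\gtrsim1$, and all other entries are $\tO(m^{-1/4})$. This proves the bound on the Gram matrix.

Consequently, the matrix with columns $\sgn(\tilde h_q)/\sqrt m$ has smallest singular value $\gtrsim m^{-1/4}$. Regularity gives $X^1_q\le m^{3/8}$, so replacing $\tilde h_q$ by $h_q$ changes each column by at most $2m^{-5/16}$. This proves \eqref{eq:nondeg}.

\vskip4pt
\noindent{\bf Step 4: The first layer at time $t$.}
Let $t(q)=t$ and $p\prec q$. By \eqref{eq:unroll} and \eqref{eq:bwd}, $u^1_p-U^1_p$ is a linear combination of the vectors $v^1_{p'}$ with $t(p')<t$. Its norm is $\lesssim1$, so by \eqref{eq:nondeg} with $s=t-1$ its coefficients are $\lesssim m^{1/4}$. Hence its first $m$ coordinates are $\tO(m^{-1/4})$.

By \eqref{eq:unroll}, \eqref{eq:apriori}, and \eqref{eq:backerr}, there is $s_1\lesssim m^{-1/2}$ such that $h^1$, $\tilde h^1$, and $\bar H^1$ are entrywise within $s_1$ of $H^1$ up to time $t$. A neuron counted by $X^1_q$ therefore has $|H^1_{q,j}|\le s_1$. For $\tau\in J$, independence and Lemma \ref{lem:cont} give
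\[
\mathsf P\bigl(|H^1_q|\le s_1,\ |H^1_p-\tau|\le s_1\bigr)\le\mathsf P\bigl(|H^1_q|\le s_1\bigr)\,\mathsf P\bigl(|H^1_p-\rho^1_{qp}H^1_q-\tau|\le2s_1\bigr)\lesssim1/m.
\]
By (E2), only $\lesssim1$ counted neurons have some $H^1_{p,j}$ within $s_1$ of $J$. For the other counted neurons, \eqref{eq:bdiff} gives $|b^1_{p,j}-\tilde b^1_{p,j}|\lesssim m^{-3/4}$ for all $p\prec q$. Thus $|\tilde h^1_{q,j}|\le|h^1_{q,j}-\tilde h^1_{q,j}|\lesssim m^{-3/4}$. By Lemma \ref{lem:neuron}(i) and (E2), there are $\lesssim m^{1/4}$ such neurons. This is \eqref{eq:improved} for $\ell=1$.

\vskip4pt
\noindent{\bf Step 5: The signal carried by the flips.}
Suppose that \eqref{eq:improved} holds in layers $1,\dots,\ell$ for all evaluations at time $t$. They are then regular in these layers. Fix $q$ with $t(q)=t$. By (E1) and the bound on $X^\ell_q$, every $p'$ satisfies
\[
\zeta^\ell_{p'}\cdot w^\ell_q=\omega\sqrt m\;\mathsf P_m\bigl[\zeta_{p'}(\sgn\tilde h^\ell_q-\sgn H^\ell_{q_0})\bigr]+\tO(\mu_{\ell+1}).
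\]
By Lemma \ref{lem:neuron}(i) and \eqref{eq:limit}, the two signs differ on a set of $\mathsf P$-measure $\lesssim m^{-1/2}+\|\alpha^\ell_q-\alpha^\ell_{q_0}\|\lesssim\mu_\ell$. Write $\zeta_{p'}=\int_0^\infty(\mathbf 1\{\zeta_{p'}>s\}-\mathbf 1\{\zeta_{p'}<-s\})\,ds$ and apply (E2) for each $s\le\Lambda$. The range $s>\Lambda$ contributes nothing under $\mathsf P_m$ and $\tO(1/m)$ under $\mathsf P$. Hence replacing $\mathsf P_m$ by $\mathsf P$ in the display costs $\tO(\sqrt{\mu_\ell})=\tO(\mu_{\ell+1})$. Since $\mathsf P[\zeta_{p'}\sgn H^\ell_{q_0}]=0$, Lemmas \ref{lem:neuron}(ii) and \ref{lem:cont} give
\[
\zeta^\ell_{p'}\cdot w^\ell_q=\sum_{p\prec q}e_p\,\kappa(\rho^\ell_{qp})K^\ell_{qp}\,\beta^\ell_{pp'}+\tO(\mu_{\ell+1}).
\]
Multiply by $\hat b^{\ell+1}_{p'}$ and sum over $p'\prec q$ to get
\begin{equation}\label{eq:signal}
\sum_{p\prec q}(\zeta^\ell_p\cdot w^\ell_q)\,\hat b^{\ell+1}_p=\sum_{p\prec q}e_p\,\kappa(\rho^\ell_{qp})K^\ell_{qp}\,b^{\ell+1}_p+\tO(\mu_{\ell+1}).
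\end{equation}
If $\ell=L$, the left side equals $A^{L+1}w^L_q$. Then \eqref{eq:unroll} gives $h^{L+1}_q-h^{L+1}_{q_0}=\sum_{p\prec q}e_pK^{L+1}_{qp}+\tO(\mu_{L+1})$, and \eqref{eq:out} follows from \eqref{eq:limit}.

\vskip4pt
\noindent{\bf Step 6: The next layer.}
Suppose instead that $\ell<L$. By (E1) and \eqref{eq:limit}, the terms of \eqref{eq:fwd} that contain a projection are $\tO(\mu_{\ell+1})$. Combining \eqref{eq:unroll}, \eqref{eq:fwd}, \eqref{eq:signal}, and \eqref{eq:backerr},
\[
h^{\ell+1}_q-\tilde h^{\ell+1}_q=\sum_{p\prec q}e_pK^{\ell+1}_{qp}\bigl(b^{\ell+1}_p-\tilde b^{\ell+1}_p\bigr)+\tO(\mu_{\ell+1})=\tO(\mu_{\ell+1}),
\]
where we used $m^{-1/4}\le\mu_{\ell+1}$. This is the second part of \eqref{eq:improved} in layer $\ell+1$.

For the first part, we use the notation of (E3) in layer $\ell+1$. The number $D=\alpha^{\ell+1}_{qq}$ is the distance from $v^\ell_q$ to the span of its predecessors. Hence $D\le\|w^\ell_q\|\lesssim\mu_{\ell+1}$, while \eqref{eq:nondeg} with $s=t$ gives $D\gtrsim\mu_{\ell+1}$. Since $Q_q$ has trace at most $N$, it follows that $\|\psi\|\lesssim1$. Moreover, $|(Q_q\xi_q)_j|\le(Q_q)_{jj}^{1/2}\|Q_q\xi_q\|$, so (E1) gives $|h_{q,j}-\tilde h_{q,j}|\le D\psi_j$.

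Fix $\tau\in J\cup\{0\}$. If $\tau$ lies between $h_{q,j}$ and $\tilde h_{q,j}$, then $|\tilde h_{q,j}-\tau|\le D\psi_j$, and either $\psi_j>1$ or $j\in\mathcal N$. By (E3) and the Cauchy--Schwarz inequality, the number of such neurons is at most
\[
\|\psi\|^2+2\|\psi\|\sqrt{|\mathcal N|}+\Lambda.
\]
Every $j\in\mathcal N$ has $|H_{q,j}-\tau|\lesssim\mu_{\ell+1}$, so $|\mathcal N|\lesssim m\mu_{\ell+1}$ by \eqref{eq:slab}. Therefore $X^{\ell+1}_q\lesssim\sqrt m\,\mu_{\ell+2}$. Induction on $\ell$, starting from Step 4, proves the lemma. \qed

\section{Proofs for Section \ref{sec:neg}}\label{app:neg}

\begin{lemma}\label{lem:div}
If $\Theta$ has a negative Taylor coefficient at zero, then SGL diverges on some set of inputs satisfying Assumption \ref{as:x}.
\end{lemma}
\begin{proof}
We use the theorem of \citet{schoenberg}: if $\Theta$ is continuous on $[-1,1]$ and $(\Theta(x_i\cdot x_k))_{i,k}\succeq0$ for all finite sets of unit vectors in all dimensions, then $\Theta$ is a power series with nonnegative coefficients. Hence some matrix $\bT$ has an eigenvalue $-\lambda<0$. By continuity, we may perturb the inputs, in dimension at least two, so that no two are parallel. If $a$ is a corresponding unit eigenvector, then $a\cdot r^\circ_t=(1+\eta\lambda)^t\,a\cdot(f_0-y)$. By \eqref{eq:init} and Lemma \ref{lem:pd}, $a\cdot(f_0-y)$ converges in distribution to a nondegenerate Gaussian variable. For fixed $t$, Theorem \ref{thm:lin} gives $f_t-f^\circ_t\to0$ in probability. Letting $m\to\infty$ and then $t\to\infty$ proves the claim.
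\end{proof}

For integrable $g$ and $s>0$, Fubini's theorem gives
\begin{equation}\label{eq:fourier}
\EE[g(sZ)]=\frac1{2\pi}\int\hat g(\lambda)\,e^{-s^2\lambda^2/2}\,d\lambda.
\end{equation}
Put $s^2=1-\rho^2$ and expand in $\rho$. If $V_k$ is the norm of a standard Gaussian vector in $\RR^{2k+1}$, then for $|\rho|<1$,
\begin{equation}\label{eq:coef}
\kappa(\rho)=\sum_{k\ge0}d_k\,\EE[\hat g(V_k)]\,\rho^{2k},\qquad
F(\rho)=\sum_{k\ge0}\frac{2d_k}{2k+1}\,\rho^{2k+1},\qquad
d_k=\frac{1}{\pi4^k}\binom{2k}k\sim\pi^{-3/2}k^{-1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:nec}}
If $\hat g\ge0$, letting $s\to0$ in \eqref{eq:fourier} shows that $\hat g$ is integrable. By Fourier inversion $g$ is positive definite, and so is every $g_\sigma$.

Otherwise, since $\hat g$ is even and continuous, $\hat g(\lambda)<0$ for some $\lambda>0$. For $L=1$ we have $\Theta(\rho)=F(\rho)+\rho\kappa(\rho)$. With the surrogate $g_\sigma$, the coefficient of $\rho^{2k+1}$ is
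\[
d_k\Bigl(\frac2{2k+1}+\EE[\hat g(V_k/\sigma)]\Bigr).
\]
Take $\sigma=\sqrt{2k}/\lambda$. Then $V_k/\sigma\to\lambda$ in probability as $k\to\infty$. Since $\hat g$ is bounded and continuous, the coefficient is negative for large $k$. Apply Lemma \ref{lem:div}. \qed

\subsection{Proof of Theorem \ref{thm:clip}}
Here $\hat g(\lambda)=2\gamma\sin(c\lambda)/\lambda$. We have $V_k-\sqrt{2k}\to N(0,1/2)$ in distribution and $\sqrt{2k}/V_k\to1$ in $L^1$. By \eqref{eq:coef}, the coefficient of $\rho^{2k}$ in $\kappa$ is therefore
\begin{equation}\label{eq:osc}
\frac{\sqrt2\,\gamma\,e^{-c^2/4}}{\pi^{3/2}\,k}\bigl(\sin(c\sqrt{2k})+o(1)\bigr).
\end{equation}
The sequence $c\sqrt{2k}$ is unbounded and its increments tend to zero, so the sine is below $-1/2$ infinitely often. By Lemma \ref{lem:div}, it suffices to show that the $k$-th Taylor coefficient of $R(z)=\Theta(z)-\kappa(1)^{L-1}z\kappa(z)$ is $o(1/k)$. By \eqref{eq:kernel},
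\begin{equation}\label{eq:R}
R(z)=z\kappa(z)\Bigl(\prod_{j=2}^L\kappa(\Sigma^j(z))-\kappa(1)^{L-1}\Bigr)+\sum_{\ell=2}^{L+1}\Sigma^\ell(z)\prod_{j=\ell}^L\kappa(\Sigma^j(z)).
\end{equation}

Let $\mathbb D$ be the closed complex unit disk with $\pm1$ removed. By \eqref{eq:coef} and the strict triangle inequality, $F$ maps $\mathbb D$ into the open disk. We have $\kappa(z)=\kappa(1)\operatorname{erf}\bigl(c/\sqrt{2(1-z^2)}\bigr)$, and $\operatorname{Re}(1-z^2)>0$ on $\mathbb D$. Thus all functions in \eqref{eq:R} are analytic near $\mathbb D$. Moreover, on $\mathbb D$ the function $\kappa$ is bounded and $\kappa'(z)=O(|1-z^2|^{-3/2})$.

As $z\to1$ in $\mathbb D$, we have $1-F(z)\sim(2\sqrt2/\pi)\sqrt{1-z}$. By induction, there are constants $c_\ell>0$ with
\[
1-\Sigma^\ell(z)\sim c_\ell(1-z)^{2^{1-\ell}},\qquad (\Sigma^\ell)'(z)=O\bigl(|1-z|^{2^{1-\ell}-1}\bigr).
\]
For $\ell\ge2$ and $z$ near $1$, this gives $|\arg(1-\Sigma^\ell(z)^2)|\le\pi/3$. Hence $\kappa(\Sigma^\ell(z))-\kappa(1)$ and its derivative vanish faster than any power of $|1-z|$. Differentiating \eqref{eq:R} and using that $R$ is odd, we conclude that $R'(z)=O(|1-z^2|^{2^{-L}-1})$ on $\mathbb D$.

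This bound is integrable on the unit circle. By dominated convergence, the Taylor coefficients of $R'$ are the Fourier coefficients of an integrable function, so they tend to zero. The coefficients of $R$ are therefore $o(1/k)$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

Define
\begin{equation}\label{eq:G}
G(\rho)=\omega^2\,\EE\bigl[g(Z)\,g\bigl(\rho Z+\sqrt{1-\rho^2}Z'\bigr)\bigr],\qquad \Gamma(\rho)=\prod_{\ell=2}^LG(\Sigma^\ell(\rho)).
\end{equation}
Note that $\Gamma(1)>0$.

\begin{lemma}\label{lem:cont}
For $\tau\in J$ and all $\sigma,s\ge0$, we have $\PP(|\sigma Z-\tau|\le s)\lesssim s$. For a standard Gaussian vector $\xi$ and all $a,a'$, we have $\EE|g(a\cdot\xi)-g(a'\cdot\xi)|\lesssim\|a-a'\|+1/m$. Consequently, each $\phi\in\{F,\kappa,G\}$ satisfies $|\phi(\rho)-\phi(\rho')|\lesssim|\rho-\rho'|^{1/2}+1/m$.
\end{lemma}
\begin{proof}
The first claim is trivial for $s>|\tau|/2$ or $\sigma=0$. Otherwise it holds because the density of $\sigma Z$ at $x$ is at most $1/|x|$. For the second, $|(a-a')\cdot\xi|\le\Lambda\|a-a'\|$ except with probability $1/m$. In that case, either $a\cdot\xi$ is within $\Lambda\|a-a'\|$ of $J$, or the Lipschitz bound applies. The third follows because $\arcsin\rho$ and $\sqrt{1-\rho^2}$ are $1/2$-H\"older.
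\end{proof}

\begin{lemma}\label{lem:arcsin}
Let $R$ be an $N\times N$ correlation matrix whose off-diagonal entries are at most $1-s$ in absolute value, where $s\in(0,1]$. Then $\lmin((\arcsin R_{qp})_{q,p})\ge c\sqrt{s/\log(2N)}$ for a universal $c>0$.
\end{lemma}
\begin{proof}
Every entrywise power of $R$ is positive semidefinite. By Gershgorin's theorem, the $k$-th power is at least $I/2$ when $k\ge\log(2N)/s$. For odd $k$, the $k$-th Taylor coefficient of $\arcsin$ is at least a constant times $k^{-3/2}$. Sum over these $k$.
\end{proof}

\begin{lemma}\label{lem:levy}
Let $\varphi_0,\dots,\varphi_s$ be Euclidean vectors with pairwise distances at least $\varrho\ge0$, and let $\sum_ra_r=0$. Then $-\sum_{r,r'}a_ra_{r'}\|\varphi_r-\varphi_{r'}\|\ge c\varrho\|a\|^2/\sqrt{\log(2s+2)}$ for a universal $c>0$.
\end{lemma}
\begin{proof}
By the identity $\|\varphi\|=(4\pi)^{-1/2}\int_0^\infty(1-e^{-\lambda\|\varphi\|^2})\lambda^{-3/2}d\lambda$, the left side equals
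\[
\frac1{\sqrt{4\pi}}\int_0^\infty\sum_{r,r'}a_ra_{r'}e^{-\lambda\|\varphi_r-\varphi_{r'}\|^2}\,\lambda^{-3/2}\,d\lambda.
\]
The sum is nonnegative. By Gershgorin's theorem, it is at least $\|a\|^2/2$ when $\lambda\varrho^2\ge\log(2s+2)$.
\end{proof}

The last lemma collects the probabilistic estimates. For a given layer, $\mathsf P_m$ denotes the empirical law of its $m$ rows $(\xi,\zeta)$, and $\mathsf P=N(0,I_{2N})$. A \emph{grid vector} is a point of the unit ball of $\RR^N$ whose coordinates are multiples of $1/m$. Choose $c_0>0$ such that $\PP(g(\sigma Z)\ge g(0)/2)\ge c_0$ for all $\sigma\in[0,1]$, and let
\begin{equation}\label{eq:Psi}
\Psi_i(Y)=\bigl((x_i\cdot x_k)\,g(Y\cdot x_k)\,\Gamma(x_k\cdot x_{k(i)})\bigr)_{k\in[n_0]}.
\end{equation}

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[(E1)] All entries of $\xi^\ell_q$, $\zeta^\ell_q$, $\chi_t$, and $f_0$ are at most $\Lambda$ in absolute value, and $\|A^\ell\|\le3\sqrt m$ for $\ell\ge2$. Also, $\|Q^{\ell+1}_q\xi^{\ell+1}_q\|\le\Lambda^2$ and $\|P^\ell_q\zeta^\ell_q\|\le\Lambda^2$ for $\ell\in[L-1]$.
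\item[(E2)] In every layer, for all grid vectors $a_1,\dots,a_N$ and every Boolean combination $S$ of at most four affine half-spaces in the variables $(\xi,\zeta,(g(a_p\cdot\xi)\zeta)_p)$,
\[
|\mathsf P_m(S)-\mathsf P(S)|\lesssim\sqrt{\mathsf P(S)/m}+1/m.
\]
Moreover, for all grid vectors $a,a'$ and all $p,p'$, the means of $\xi_p\,g(a\cdot\xi)\,\zeta_{p'}$ and of $g(a\cdot\xi)g(a'\cdot\xi)\zeta_p\zeta_{p'}$ under $\mathsf P_m$ and $\mathsf P$ differ by $\tO(m^{-1/2})$.
\item[(E3)] In every layer $2\le\ell\le L$, for every $q$ with $D=\alpha_{qq}>0$ and every $\tau\in J\cup\{0\}$,
\[
\#\{j\in\mathcal N:|\tilde h_{q,j}-\tau|\le D\psi_j\}\le2\sum_{j\in\mathcal N}\psi_j+\Lambda,
\]
where $\mathcal N=\{j:|\tilde h_{q,j}-D\xi_{q,j}-\tau|\le(\Lambda+1)D\}$ and
\[
\psi_j=D^{-1}\bigl|(h_q-\tilde h_q+DQ_q\xi_q)_j\bigr|+\Lambda^2(Q_q)_{jj}^{1/2}.
\]
\item[(E4)] For every $i$, with probability at least $c_0/2$ over an independent $Y\sim N(0,I-x_ix_i^\top)$,
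\[
\min_{0\le r<r'\le T}\bigl|\Psi_i(Y)\cdot(\theta^\circ_{r'}-\theta^\circ_r)_\tr\bigr|\gtrsim1.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(E1) follows from standard Gaussian tail bounds and $m\le e^\Lambda$. Each entry of $f_0$ is $N(0,1)$. Each projection has rank at most $N\le2\Lambda^2$ and is determined before the Gaussian vector it acts on is drawn.

For (E2) we use the relative Vapnik--Chervonenkis inequalities \citep[Theorem 5.1]{bbl}. For a class of sets of VC dimension $V$ and $m$ independent samples, with probability at least $1-8e^{-s}$, every set $S$ in the class satisfies
\[
|\mathsf P_m(S)-\mathsf P(S)|\le2\sqrt{\max\{\mathsf P(S),\mathsf P_m(S)\}\,\bigl(V\log(2m+1)+s\bigr)/m}.
\]
The rows are independent by Lemma \ref{lem:gauss}. For fixed grid vectors, $V=O(N^2)$. There are at most $(2m+1)^{N^2}$ choices of grid vectors, so we take $s=\Lambda+N^2\log(2m+1)$ and a union bound. The two families of moments have bounded subexponential norms. Bernstein's inequality and a union bound handle them.

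For (E3), condition on the history just before $\xi_q$ is drawn. By \eqref{eq:unroll} and \eqref{eq:tele}, this history determines $h_q-D(I-Q_q)\xi_q$. By \eqref{eq:tilde}, it determines $\tilde h_q-D\xi_q$. It therefore determines $\psi$ and $\mathcal N$. The events being counted are conditionally independent, and the $j$-th has probability at most $\psi_j$. The count $X$ thus satisfies $\EE[e^X]\le\exp(2\sum_{j\in\mathcal N}\psi_j)$ conditionally, and the bound fails with probability at most $e^{-\Lambda}$.

Altogether, (E1)--(E3) fail with probability $\lesssim e^{-\Lambda}$, which is at most $\delta/2$.

For (E4), condition on $A^1,\dots,A^L$. At time zero we have $h^\ell_q=H^\ell_q$, so (E2) gives \eqref{eq:overlap} directly. Hence
\begin{equation}\label{eq:init}
f_0\sim N(0,R),\qquad\text{where } R=\bigl(\rho^{L+1}_{(0,i),(0,k)}\bigr)_{i,k}=\bS+\tO(\mu_L)\ \text{ on (E2)}.
\end{equation}
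The event $\mathcal R=\{R\succeq\lambda_0I/2\}$ is determined by $A^1,\dots,A^L$, and by Lemma \ref{lem:pd} it contains the event (E2).

By \eqref{eq:res}, $(\theta^\circ_{r'}-\theta^\circ_r)_\tr$ is an affine function of the independent Gaussian vectors $f_{0,\tr},\chi_0,\dots,\chi_{r'-1}$. The coefficient of $\chi_{r'-1}$ is $-\eta\nu I$. The coefficient of $f_{0,\tr}$ is $-\eta\sum_{s=r}^{r'-1}B^s$, whose singular values are at least $\eta\min\{1,\|B^{-1}\|^{-T}\}$ because $B\succ0$. By the last entry of \eqref{eq:Lambda}, the conditional covariance of the increment has smallest eigenvalue $\gtrsim1$ on $\mathcal R$.

The set $\mathcal Y_i=\{Y:g(Y\cdot x_{k(i)})\ge g(0)/2\}$ has probability at least $c_0$. On it, $\|\Psi_i(Y)\|\ge\Delta g(0)\Gamma(1)/2$. So on $\mathcal R$, for each $Y\in\mathcal Y_i$ and $\varrho>0$, the minimum in (E4) is below $\varrho$ with conditional probability $\lesssim\varrho$. By Fubini's theorem and Markov's inequality, the set of $Y\in\mathcal Y_i$ for which this happens has measure above $c_0/2$ with probability $\lesssim\varrho$. Taking $\varrho$ to be a sufficiently large negative power of $\Lambda$ and summing over $i$ bounds the remaining failure probability by $\delta/2$.
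\end{proof}

\end{document}
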